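\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent\textsc{#1}\par\smallskip\noindent\ignorespaces}

\title{Exactly Optimal Bailouts in Dense Stochastic Block Networks with Dispersed Endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator with a fixed budget wants to keep as many firms as possible solvent at the maximal equilibrium of an equity network. For stochastic block models, Dasaratha, Venkatesh and Vohra solve a continuum approximation of this problem. This paper treats the realized network. Suppose that $n$ firms lie in a fixed number of blocks of comparable size, that endowments are bounded and not bunched, and that expected degrees are of order $d$, at least a large multiple of $\log n$. With high probability, for all budgets at once, a policy that repeatedly ranks firms by a centrality index matches the true optimum using $O(n\log^2 n/d^2)$ extra cash in total. If $d\gg\sqrt n\log n$, the policy is exactly optimal outside a set of per-firm budgets of vanishing measure. If $d$ is of order $n$, a polynomial-time search around it finds an exact optimum for every budget. No linearity, interiority or stability assumption is needed.
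\end{abstract}

\section{Introduction}
When firms own one another's shares, a failure lowers the value of the owners, who may fail in turn. A regulator can interrupt this process with cash. Cash paid to a firm also reaches its owners, so the cost of saving one firm depends on which others are being saved. Who should be paid, and how much, if the aim is to keep as many firms as possible solvent on a fixed budget? Many versions of this question are NP-hard; see \citet{JP}, \citet{KM} and \citet{PK}.

\citet{DVV}, henceforth DVV, make progress for diversified networks. They take the cross-holding model of \citet{EGJ}, draw its links from a stochastic block model (SBM), and pass to the continuum limit, a graphon.\footnote{\citet{PO} use graphons in a similar way for network games. Results of DVV are numbered here as in their June 2024 version.} Their main result, Theorem 4, characterizes the optimal bailout of the graphon when endowments are linear in each block, the bailout is interior, and spillovers are stable. Their Proposition 4 carries the policy back: with $\epsilon n$ extra cash, a dense network of $n$ firms asymptotically attains the graphon's fraction of solvent firms. The benchmark in both results is the graphon. Neither solves the combinatorial problem on the network actually drawn, which a revised version of their paper examines by simulation. The later work that I know of proves limit theorems for equilibria and contagion (\citealp{AW}; \citealp{Feng}), or approaches the finite problem by annealing and greedy methods \citep{Tomar}.

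This paper compares a simple policy with the optimum of the realized network. The policy ranks the firms in each block by the index
\[
\text{centrality}\times(\text{distress cost}+\text{shortfall})
\]
and saves those with the lowest indices. Centrality is Katz--Bonacich centrality in the network from which the holdings of bailed-out firms have been deleted. The ranking is recomputed about $\log_2 n$ times, and the number of firms saved in each block is chosen by search.

The main result, Theorem~\ref{thm:main}, concerns the maximal equilibrium. It assumes a fixed number of blocks of comparable size, bounded endowments that are not bunched, and expected degrees of order $d$, at least a large multiple of $\log n$. With high probability, the index policy saves as many firms as the best possible infusion if it is given $O(n\log^2n/d^2)$ extra cash. In the dense networks of DVV this is $O(\log^2 n/n)$ for the whole economy, in place of $\epsilon n$, and the benchmark is the true optimum. In those networks a polynomial-time search removes the error altogether, at every budget.

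Two further results relate this to DVV. Theorem~\ref{thm:graphon} shows that the same index describes optimal bailouts of the graphon for any bounded, strictly increasing endowment functions, whenever some firms are left to fail. It recovers their optimality condition in the linear case. Proposition~\ref{prop:blind} shows, for a single dense block, that bounded infusions chosen before the links are drawn waste cash of order at least $\sqrt n$. Their finite-network policy is chosen in that way.

The proof of the main result has three steps.
\begin{enumerate}
\item An exchange inequality bounds the difference in cost between two sets of solvent firms by the indices of the firms on which they differ.
\item If two candidate sets are close, their indices produce rankings that are closer still, provided that indices are not bunched near the cutoff. Bunching must be excluded at scales much finer than the noise in the network. I exclude it one scale at a time, by shuffling endowments among similar firms, which leaves the law of the model unchanged.
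\item The first two steps imply that a cheapest optimal set can differ from the index set in only a few firms, whose indices are close to the cutoff. These differences can be listed.
\end{enumerate}

Several ingredients have antecedents. Fixing the solvent set and solving for values is the putative-equilibrium device used by DVV. Centrality in a subnetwork appears in the threat index of \citet{Dem}. The exchange inequality is a version of the policy improvement argument of \citet{How}, and the bound on links between sets of firms is a standard discrepancy estimate, as in \citet{FKS}. The third step follows the analysis of random integer programs, where the rate $\log^2n/n$ is due to \citet{Lue} and \citet{DF}, and the counting of solutions with small reduced cost to \citet{DDM} and \citet{BDHT}. In that literature reduced costs are linear in independent data. Here every index depends on the entire set of firms saved, which is why the second step is needed.

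Section~\ref{sec:sbm} sets out the model and the index. Section~\ref{sec:graphon} treats the graphon and Section~\ref{sec:cash} the finite network. Most proofs are in the appendix.

\section{The Stochastic Block Model}\label{sec:sbm}
There are $n\ge2$ firms. Firm $i$ has endowment $e_i$ and owns a share $C_{ij}$ of firm $j$. It is \emph{solvent} if its value is at least $v^*$, and otherwise it bears a distress cost $\beta>0$. After a \emph{cash infusion} $\iota\in\mathbb R^n_+$, equilibrium values solve
\begin{equation}\label{eq:eqm}
V_i=e_i+\iota_i+(CV)_i-\beta\,\one\{V_i<v^*\}.
\end{equation}
Solvency always refers to the maximal solution. Given a per-firm budget $K\geq0$, let $\OPT(K)$ be the largest number of solvent firms attainable with $\sum_i\iota_i\le nK$. The regulator observes $C$ and $e$.

\head{Random cross-holdings}
Firms are divided into blocks $\cN_1,\dots,\cN_m$ of sizes $n_k\ge \underline s n$, where $\underline s>0$. Fix a matrix $g\in[0,1]^{m\times m}$ with no zero column, and let $p=p(n)\in(0,1]$. The links $A_{ij}$ are independent Bernoulli variables, with mean $pg_{k\ell}$ if $i\in\cN_k$ and $j\in\cN_\ell$. For a fixed exposure $c\in(0,1)$, put
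\[
C_{ij}=cA_{ij}/d_j,\qquad d_j=\textstyle\sum_iA_{ij}.
\]
If $d_j=0$, let $C_{jj}=c$ be the only nonzero entry of column $j$. Every column of $C$ then sums to $c$.\footnote{Summing \eqref{eq:eqm} shows that, when the budget is spent in full, maximizing the number of solvent firms is equivalent to maximizing total firm value.} The dense model of DVV is the case $p=1$. Write
\[
d=pn,\qquad \rho=\frac{\log n}{d}.
\]

\noindent\textsc{Dispersion assumption:} \emph{Endowments are deterministic and satisfy $|e_i|\le\bar e$. No interval of length $\rho$ contains the endowments of more than $Hn\rho$ firms.}

\smallskip
This holds for a constant $H$ if endowments are sampled at equally spaced points, as in DVV, from bounded increasing functions with slopes bounded away from zero. In particular it holds in the linear setting of their Theorem 4. Since $n\rho\ge\log n$, it also holds with high probability for independent draws from bounded densities on a bounded interval. If those draws are independent of the links, one may condition on them.

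The \emph{parameters} of the model are $m,g,\underline s,c,\beta,v^*,\bar e$ and $H$. Constants, including those in $O(\cdot)$, depend only on the parameters unless stated otherwise.

\head{The cost of a solvent set}
Let $S$ be a set of firms, with indicator vector $\kappa$. Suppose that the regulator brings each firm in $S$ up to the threshold and that all other firms bear the distress cost. The resulting values $V=V(S)$ solve
\begin{equation}\label{eq:VS}
V_i=\begin{cases}\max\{v^*,\,e_i+(CV)_i\}&\text{if }i\in S,\\ e_i+(CV)_i-\beta&\text{if }i\notin S.\end{cases}
\end{equation}
The right side is monotone in $V$ and is an $\ell^1$ contraction. So $V(S)$ is unique, and it is the least vector that satisfies \eqref{eq:VS} with $\ge$ in place of equality. It can therefore be found by linear programming. Define income from cross-holdings, shortfalls, the associated infusion and its cost by
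\[
y=CV,\qquad u_i=v^*-e_i-y_i,\qquad \iota(S)_i=\kappa_iu_i^+,\qquad \Gamma(S)=\sum_{i\in S}u_i^+ .
\]
A shortfall may be negative. Rewriting \eqref{eq:VS} and summing over firms gives
\begin{equation}\label{eq:account}
V_i=e_i+y_i-\beta+\kappa_i(\beta+u_i^+),\qquad
\Gamma(S)=(1-c)\sum_iV_i-\sum_ie_i+\beta(n-|S|).
\end{equation}

\begin{lemma}\label{lem:cost}
\emph{(a)} Under $\iota(S)$, every firm in $S$ is solvent.

\emph{(b)} Let an infusion $\iota$ have maximal equilibrium $\widetilde V$ and solvent set $S$. Then $S=\{i:e_i+\iota_i+(C\widetilde V)_i\ge v^*\}$, $\widetilde V\ge V(S)$, $u_i(S)>0$ for all $i\notin S$, and
\[
\sum_i\iota_i=\Gamma(S)+(1-c)\sum_i\bigl(\widetilde V_i-V_i(S)\bigr).
\]
\end{lemma}

It follows that $\OPT(K)=\max\{|S|:\Gamma(S)\le nK\}$. Call a maximizer an \emph{optimal set}. An optimal set $S$ is exactly the solvent set under $\iota(S)$, so every firm outside it has a positive shortfall.

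\head{An index}
Let $R=\{i\in S:u_i\ge0\}$ be the firms held at the threshold. When such a firm earns more on its holdings, the regulator pays it less, and nothing is passed on to its owners. The relevant centrality $w=w(S)$ therefore omits the holdings of these firms:
\begin{equation}\label{eq:w}
w_j=1+\sum_{i\notin R}w_iC_{ij}.
\end{equation}
In matrix form $w=\one+C^\top Pw$, where $P$ is diagonal with $P_{ii}=\one\{i\notin R\}$. Note that $1\le w_j\le1/(1-c)$. The \emph{index} of firm $i$ at $S$ is
\[
\theta_i=w_i(\beta+u_i).
\]
The next lemma explains this choice. It holds for every nonnegative $C$ with column sums $c$. Primes mark quantities computed at $S'$.

\begin{lemma}\label{lem:exchange}
For any sets $S$ and $S'$,
\[
\Gamma(S')-\Gamma(S)\ge\sum_i(\kappa_i'-\kappa_i)\Bigl[(1-c)\,w_i\bigl(\beta+(u_i')^+\bigr)-\beta\Bigr].
\]
\end{lemma}
\begin{proof}
Put $z_i=(\kappa'_i-\kappa_i)(\beta+(u'_i)^+)$. By \eqref{eq:account},
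\[
V_i'-V_i=y_i'-y_i+\kappa_i\bigl((u_i')^+-u_i^+\bigr)+z_i .
\]
Convexity of the positive part gives $\kappa_i((u'_i)^+-u_i^+)\ge-\one\{i\in R\}(y_i'-y_i)$. Hence $(I-PC)(V'-V)\ge z$. Multiply by $w^\top\ge0$ and use $w^\top(I-PC)=\one^\top$ to get $\sum_i(V_i'-V_i)\ge w^\top z$. Now apply the second identity in \eqref{eq:account}.
\end{proof}

\section{The Graphon Model}\label{sec:graphon}
The index is easiest to interpret in the block equity graphon of DVV. Firms are the points of $(0,1]$, and block $k$ is an interval of length $s_k$. The cross-holding kernel equals $T_{k\ell}=cg_{k\ell}/\sum_jg_{j\ell}s_j$ for an owner in block $k$ and an issuer in block $\ell$. Let $D=\diag(s_k)$. Endowments in block $k$ are given by a function $f_k$.

Sums over firms become integrals, and sets and functions are identified up to null sets. An infusion $\iota\ge0$ is optimal if it maximizes the measure of solvent firms subject to $\int\iota\le K$. The definitions of $V,u,\Gamma,w,\theta$ carry over, and so do Lemmas~\ref{lem:cost} and~\ref{lem:exchange}, with the same proofs. If $r_k$ is the measure of $R$ in block $k$, then $w$ is constant on blocks and solves
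\begin{equation}\label{eq:wblock}
w_\ell=1+\sum_k(s_k-r_k)\,w_k\,T_{k\ell}.
\end{equation}

\begin{theorem}\label{thm:graphon}
Let each $f_k$ be bounded and strictly increasing. Let $\iota$ be an optimal infusion whose solvent set $S$ has measure less than one.
\begin{enumerate}
\item[(i)] We have $\iota=\iota(S)$ and $S=\{\theta\le\lambda\}$ for some $\lambda\ge\beta/(1-c)$. Thus the recipients in block $k$ are the firms with shortfall in $(0,h_k]$, where
\[
w_k(\beta+h_k)=\lambda\qquad\text{for every }k.
\]
\item[(ii)] Suppose that every $r_k$ is positive. Put $a_k=h_k/r_k$ and $B=\beta\diag(1/a_k)(I-TD)^{-1}T$. The spectral radius of $B$ is at most one. If it is less than one, then for all $k$ and $\ell$,
\begin{equation}\label{eq:ratio}
\frac{\beta/(a_kr_k)+1}{\beta/(a_\ell r_\ell)+1}=\frac{[\one^\top(I-B)^{-1}]_\ell}{[\one^\top(I-B)^{-1}]_k}.
\end{equation}
\end{enumerate}
\end{theorem}

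If each $f_k$ is linear and the recipients are interior in each block, then $a_k$ is the slope of $f_k$ and $B$ is the spillover matrix of DVV. Equation \eqref{eq:ratio} is then the optimality condition in their Theorem 4. Part (i) needs none of linearity, interiority or stability. It is a necessary condition; global optimality is the subject of the next section.

\begin{example}
Take the core-periphery network of DVV, with $s_1=s_2=1/2$, $g_{22}=0$ and $g_{12},g_{21}>0$. Put $\alpha=cg_{21}/(g_{11}+g_{21})$. Subtracting the two equations in \eqref{eq:wblock} gives
\[
(w_1-w_2)\bigl(1+\alpha(1-2r_2)\bigr)=2\alpha w_1(r_1-r_2).
\]
So, under the hypotheses of Theorem~\ref{thm:graphon}, $r_1>r_2$ if and only if $h_1<h_2$. The block with more recipients has the lower cap on individual payments, whatever the shapes of $f_1$ and $f_2$.
\end{example}

\section{Cash Infusions in Random Networks}\label{sec:cash}
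In a finite network, firms in the same block differ in centrality and in income from cross-holdings. The index takes both differences into account.

\head{The index policy}
A \emph{quota} is an integer vector $q$ with $0\le q_k\le n_k$. Given a set $S$, let $\cI_q(S)$ consist of the $q_k$ firms with the lowest indices $\theta_i(S)$ in each block $k$. Ties are broken by a fixed ranking of the block in order of endowment. The \emph{index set} $\widehat S_q$ is obtained by applying $\cI_q$ to the set of all firms $\lceil\log_2n\rceil+1$ times.

The \emph{index policy} chooses a largest index set whose cost is within the budget, and pays $\iota(\widehat S_q)$. It requires $O(n^m\log n)$ linear programs and linear systems. It uses the block labels but not the link probabilities.

\head{Optimality on the realized network}
The following is the main result.

\begin{theorem}\label{thm:main}
Under the dispersion assumption there is a constant $M_0$ with the following property. If $d\ge M_0\log n$, then with probability at least $1-n^{-2}$ all of the following hold.
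\begin{enumerate}
\item[(i)] For every $K\ge0$, if $S^*$ is a cheapest optimal set and $q_k=|S^*\cap\cN_k|$, then
\[
|S^*\sd\widehat S_q|\le M_0\frac{n\log n}{d},\qquad
\Gamma(\widehat S_q)\le\Gamma(S^*)+M_0\frac{n\log^2n}{d^2}.
\]
Hence the index policy with total cash $nK+M_0n\log^2n/d^2$ keeps at least $\OPT(K)$ firms solvent.
\item[(ii)] With no extra cash, the index policy attains $\OPT(K)$ for all $K$ outside a set of Lebesgue measure at most $M_0n\log^2n/d^2$.
\item[(iii)] A deterministic search around the index sets, using $n^{O(n/d)}$ linear programs of polynomial size, finds an optimal infusion for every $K$. If $p$ is bounded away from zero, it runs in polynomial time.
\end{enumerate}
\end{theorem}

In a dense network, then, a cheapest optimal set is an index set up to $O(\log n)$ firms. The exceptional set in (ii) may depend on the network, and its measure vanishes whenever $d\gg\sqrt n\log n$. By the Borel--Cantelli lemma, the conclusions hold almost surely for all large $n$ along any sequence of models that satisfies the hypotheses.

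Quotas are the reason that no stability condition appears. Unstable spillovers move the values of a whole block together. With the number of firms saved in each block held fixed, such a movement barely affects the ranking within the block, and it cancels from Lemma~\ref{lem:exchange}. What remains is the effect of individual links. Changing the status of $t$ firms moves the relevant indices, relative to one another, by about $\sqrt{\rho t/n}$. If indices are not bunched, reordering $t$ firms at the cutoff takes a movement of about $t/n$. These quantities balance at $t=n\rho$, where the cash at stake is $n\rho^2$. The appendix makes this outline precise.

\head{Infusions that ignore the links}
The finite-network infusions of DVV depend only on a firm's block and endowment. They need less information than the index policy, but such infusions cannot in general match its accuracy.

\begin{prop}\label{prop:blind}
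Suppose that $m=1$, $p=1$, $0<g_{11}<1$, $v^*>0$, and the dispersion assumption holds. Fix $K,\bar\iota>0$. There is $\epsilon_0>0$ such that, for any sequence of deterministic infusions with $0\le\iota_i\le\bar\iota$ and $\sum_i\iota_i\ge nK$, the solvent set $S$ satisfies
\[
\sum_i\iota_i-\Gamma(S)\ge\epsilon_0\sqrt n
\]
with probability tending to one.
\end{prop}

By Theorem~\ref{thm:main}(i), the index policy saves at least as many firms as such an infusion while spending at least $\epsilon_0\sqrt n-o(1)$ less.

\section{Conclusion}
On a dense stochastic block network with dispersed endowments, the bailout problem can with high probability be solved exactly in polynomial time. Up to $O(\log n)$ firms, the solution is a ranking by one index, and the same index describes the graphon optimum. The results concern the maximal equilibrium and a fixed number of blocks, and the degree of the polynomial depends on the parameters. I have not shown that the rates in Theorem~\ref{thm:main} are best possible, or that exact optimization takes polynomial time when $d=o(n)$.

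\begin{thebibliography}{99}
\bibitem[Amini and Wu(2026)]{AW} Amini, H. and Z. Wu (2026): ``Local weak limits for equilibrium and risk in economic networks,'' arXiv:2609.27107.
\bibitem[Borst et~al.(2020)]{BDHT} Borst, S., D. Dadush, S. Huiberts and S. Tiwari (2020): ``On the integrality gap of binary integer programs with Gaussian data,'' arXiv:2012.08346.
\bibitem[Dasaratha, Venkatesh and Vohra(2024)]{DVV} Dasaratha, K., S. S. Venkatesh and R. Vohra (2024): ``Optimal bailouts in diversified financial networks,'' arXiv:2406.12818.
\bibitem[Demange(2018)]{Dem} Demange, G. (2018): ``Contagion in financial networks: A threat index,'' \emph{Management Science}, 64, 955--970.
\bibitem[Dey et~al.(2021)]{DDM} Dey, S. S., Y. Dubey and M. Molinaro (2021): ``Branch-and-bound solves random binary IPs in polytime,'' \emph{Proceedings of SODA}; arXiv:2007.15192.
\bibitem[Dyer and Frieze(1989)]{DF} Dyer, M. E. and A. M. Frieze (1989): ``Probabilistic analysis of the multidimensional knapsack problem,'' \emph{Mathematics of Operations Research}, 14, 162--176.
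\bibitem[Elliott, Golub and Jackson(2014)]{EGJ} Elliott, M., B. Golub and M. O. Jackson (2014): ``Financial networks and contagion,'' \emph{American Economic Review}, 104, 3115--3153.
\bibitem[Feng(2026)]{Feng} Feng, P. (2026): ``Low-rank and graphon limits for dynamic threshold distress contagion in heterogeneous financial networks,'' arXiv:2608.04529.
\bibitem[Friedman et~al.(1989)]{FKS} Friedman, J., J. Kahn and E. Szemer\'edi (1989): ``On the second eigenvalue of random regular graphs,'' \emph{Proceedings of STOC}.
\bibitem[Howard(1960)]{How} Howard, R. A. (1960): \emph{Dynamic Programming and Markov Processes}, MIT Press.
\bibitem[Jackson and Pernoud(2024)]{JP} Jackson, M. O. and A. Pernoud (2024): ``Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks,'' \emph{Review of Financial Studies}, 37, 2017--2062.
\bibitem[Klages-Mundt and Minca(2022)]{KM} Klages-Mundt, A. and A. Minca (2022): ``Optimal intervention in economic networks using influence maximization methods,'' \emph{European Journal of Operational Research}, 300, 1136--1148.
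\bibitem[Lueker(1982)]{Lue} Lueker, G. S. (1982): ``On the average difference between the solutions to linear and integer knapsack problems,'' in \emph{Applied Probability--Computer Science: The Interface}, Vol. 1, Birkh\"auser.
\bibitem[Papachristou and Kleinberg(2022)]{PK} Papachristou, M. and J. Kleinberg (2022): ``Allocating stimulus checks in times of crisis,'' \emph{Proceedings of the ACM Web Conference}.
\bibitem[Parise and Ozdaglar(2023)]{PO} Parise, F. and A. Ozdaglar (2023): ``Graphon games: A statistical framework for network games and interventions,'' \emph{Econometrica}, 91, 191--225.
\bibitem[Tomar et~al.(2026)]{Tomar} Tomar, A., L. Nagpal, V. Chauhan and S. R. Hassan (2026): ``Financial contagion networks as annealing-ready Ising systems: Cascades, bailout optimization, and susceptibility,'' arXiv:2609.17415.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
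Let $\Psi(V)$ be the right side of \eqref{eq:eqm}. This map is monotone. If $V\le\Psi(V)$, then $\Psi$ maps the nonempty order interval $[V,(I-C)^{-1}(e+\iota)]$ into itself. By Tarski's theorem, the maximal equilibrium therefore dominates every such $V$. Under $\iota(S)$ we have $V(S)\le\Psi(V(S))$, which proves (a).

For (b), solvent firms clearly satisfy $e_i+\iota_i+(C\widetilde V)_i\ge v^*$. If some insolvent firms did too, raising their values by $\beta$ would give a vector $V\le\Psi(V)$ not dominated by $\widetilde V$, which is impossible. This identifies $S$. Next, $\widetilde V$ satisfies \eqref{eq:VS} with $\ge$, so $\widetilde V\ge V(S)$. For $i\notin S$ it follows that $e_i+y_i(S)\le e_i+\iota_i+(C\widetilde V)_i<v^*$. Finally, sum \eqref{eq:eqm} over firms and compare with \eqref{eq:account}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphon}]
Here $|\cdot|$ denotes measure. The kernel is bounded, so $u(S')$ is bounded uniformly over sets $S'$. Lemma~\ref{lem:exchange}, applied in both directions, shows that changing any set on measure $\delta$ changes its cost by $O(\delta)$.

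By Lemma~\ref{lem:cost}, $\Gamma(S)\le\int\iota\le K$, and every set of measure greater than $|S|$ costs more than $K$. No set of measure $|S|$ costs less than $K$, since it could be enlarged slightly. Therefore $\Gamma(S)=K$, and $\Gamma(S')\ge\Gamma(S)$ whenever $|S'|\ge|S|$. Lemma~\ref{lem:cost}(b) now gives $\widetilde V=V(S)$, so $\iota=\iota(S)$.

Let $|S'\sd S|\to0$. The contraction property gives $\|V'-V\|_1\to0$, so $u'\to u$ uniformly. The set $\{u=0\}$ is null because each $f_k$ is strictly increasing. Hence $|R'\sd R|\to0$, and $w'\to w$ by \eqref{eq:wblock}. Put $\vartheta=w(\beta+u^+)$. For $|S'|\ge|S|$, Lemma~\ref{lem:exchange} with the two sets interchanged yields
\[
0\le\Gamma(S')-\Gamma(S)\le\int(\kappa'-\kappa)\bigl[(1-c)\vartheta-\beta\bigr]+o(|S'\sd S|).
\]
Let $\lambda$ be the essential infimum of $\vartheta$ outside $S$. Adding to $S$ a small set on which $\vartheta$ is close to $\lambda$ shows that $(1-c)\lambda\ge\beta$. Exchanging such a set for a subset of $S$ of equal measure shows that $\vartheta\le\lambda$ on $S$. So $\theta\le\vartheta\le\lambda$ on $S$. Outside $S$ we have $u>0$, so $\theta=\vartheta\ge\lambda$. Since $\{\theta=\lambda\}$ is null, (i) follows.

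For (ii), put $z_k=w_kh_k=\lambda-\beta w_k$. This is positive because $r_k>0$. Equation \eqref{eq:wblock} reads
\[
w^\top(I-DT)=\one^\top-z^\top\diag(1/a_k)T.
\]
We have $\one^\top DT=c\one^\top$ and $T(I-DT)^{-1}=(I-TD)^{-1}T$. Hence $\beta w^\top=\frac{\beta}{1-c}\one^\top-z^\top B$, that is,
\[
z^\top(I-B)=\Bigl(\lambda-\frac{\beta}{1-c}\Bigr)\one^\top .
\]
So $z^\top B\le z^\top$ with $z$ positive and $B$ nonnegative, which bounds the spectral radius by one. If the radius is less than one, $z^\top$ is a positive multiple of $\one^\top(I-B)^{-1}$. Since $\beta/(a_kr_k)+1=\lambda/z_k$, equation \eqref{eq:ratio} follows.
\end{proof}

\head{Diversified networks}
We now prepare the proof of Theorem~\ref{thm:main}. By the choice of $M_0$, we may take $\rho$ smaller than any given positive constant. Then $n$ is large, and $n\rho\ge\log n\ge1$. Put
\[
\bar d_j=\mathbf E\,d_j,\qquad \widetilde C_{ij}=cA_{ij}/\bar d_j,\qquad \bar C=\mathbf E\,\widetilde C,\qquad \Lambda=C-\bar C .
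\]
Each $\bar d_j$ is of order $d$. The entries of $\bar C$ are $O(1/n)$ and depend only on blocks, and its columns sum to $c$. For $n\rho\le t\le2n$ define
\[
\phi(t)=t\sqrt{\rho t/n},\qquad \tau(t)=t^{3/4}(n\rho)^{1/4}.
\]
Then $n\rho\le\tau(t)\le t$ and $\phi(t)=\tau(t)^2/n$.

\begin{lemma}\label{lem:div}
With probability at least $1-n^{-3}$:
\begin{enumerate}
\item[(a)] $d_j/\bar d_j=1+O(\sqrt\rho)$ for all $j$;
\item[(b)] all row and column sums of $(I-C)^{-1}$ are $O(1)$;
\item[(c)] $|\one_U^\top\Lambda\one_W|=O(\phi(t))$ for all $t\in[n\rho,2n]$ and all sets with $|U|,|W|\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Bernstein's inequality, with probability at least $1-n^{-4}$, every $d_j$ and every $\sum_{j\in\cN_\ell}A_{ij}$ is within $O(\sqrt{d\log n})$ of its mean. This gives (a), and also $\sum_{j\in\cN_\ell}\Lambda_{ij}=O(\sqrt\rho)$ for all $i$ and $\ell$.

The vector $x=(I-\bar C)^{-1}\one$ is constant on blocks. It is bounded, because $\|\bar C^j\one\|_\infty\le O(1/n)\|\bar C^{j-1}\one\|_1=O(c^{j-1})$. For small $\rho$ we thus have $Cx\le\bar Cx+\frac12\one=x-\frac12\one$, and so $(I-C)^{-1}\one\le2x$. The column sums of $(I-C)^{-1}$ equal $1/(1-c)$. This proves (b).

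For (c) it suffices to consider integer $t$. The quantity $\one_U^\top\widetilde C\one_W$ is a sum of independent terms of size $O(1/d)$, with mean $O(t^2/n)$ and variance $O(t^2/(nd))$. By Bernstein's inequality, outside an event of probability $n^{-10t}$ it differs from its mean by
\[
O\Bigl(\sqrt{t^3\log n/(nd)}+t\log n/d\Bigr)=O(\phi(t)).
\]
There are at most $n^{4t}$ pairs $(U,W)$, so the union bound over pairs and over $t$ costs at most $n^{-4}$. By (a), replacing $\widetilde C$ with $C$ changes the sum by $O(\sqrt\rho\,(t^2/n+\phi(t)))=O(\phi(t))$.
\end{proof}

Call a network with these properties \emph{diversified}, and fix one. A \emph{ranking} $\pi$ is a bijection from $\cN_k$ to $\{1,\dots,n_k\}$ for each $k$. Under $\pi$, firm $i\in\cN_k$ is assigned the $\pi_i$-th smallest of the endowments of block $k$, and ties between indices are broken by $\pi$. A \emph{state} is a pair $(\pi,S)$. It determines $e,V,y,u,R,w$ and $\theta$. By \eqref{eq:VS}, $|V|\le O(1)\one+C|V|$. So Lemma~\ref{lem:div}(b) bounds $V$, $y$ and $\theta$ uniformly over states. Fix a constant $\Theta$ with $|\theta_i|\le\Theta$ in every state.

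Products, quotients and absolute values of vectors are taken entrywise. For $t\in[n\rho,2n]$, call a vector $v$
\begin{itemize}
\item \emph{$t$-small} if $\|v\|_\infty=O(1)$ and $\|v\|_1=O(t)$;
\item \emph{$t$-negligible} if $\sum_{i\in U}|v_i|=O(\phi(t))$ whenever $|U|\le t$;
\item \emph{$t$-flat} if $v=\sigma+\nu$, where $\sigma$ is constant on blocks with entries $O(t/n)$ and $\nu$ is $t$-negligible.
\end{itemize}
Multiplying a $t$-negligible vector by a bounded vector leaves it $t$-negligible. In the next lemma, the constants in each conclusion depend only on the parameters and on the constants in the hypothesis.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] If $v$ is $t$-small, then $\Lambda v$ and $\Lambda^\top v$ are $t$-negligible, and $Cv$ and $C^\top v$ are $t$-flat.
\item[(b)] Let $z$ be $t$-small and let $Q$ be diagonal with entries in $[0,1]$. If $v=z+QCv$ or $v=z+QC^\top v$, then $v$ is $t$-small.
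\item[(c)] All but at most $\tau(t)$ entries of a $t$-negligible vector are $O(\tau(t)/n)$.
\item[(d)] In any state there is a vector $\bar w$, constant on blocks with entries in $[1,1/(1-c)]$, such that $(t/n)(w-\bar w)$ is $t$-negligible.
\item[(e)] If $\zeta$ is $t$-flat and $w$ is the centrality vector of any state, then $\zeta+\alpha/w$ is $t$-negligible for some vector $\alpha$ that is constant on blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to a constant factor, $v$ is a convex combination of vectors $\one_W-\one_{W'}$ with $|W|,|W'|\le t$. To bound $\sum_{i\in U}|(\Lambda\one_W)_i|$, split $U$ according to the sign of $(\Lambda\one_W)_i$ and apply Lemma~\ref{lem:div}(c). The transpose is treated in the same way. The vectors $\bar Cv$ and $\bar C^\top v$ are constant on blocks with entries $O(t/n)$.

(b) We have $|v|\le(I-C)^{-1}|z|$ or $|v|\le(I-C^\top)^{-1}|z|$. Apply Lemma~\ref{lem:div}(b).

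(c) The $\lfloor\tau(t)\rfloor$-th largest absolute entry is $O(\phi(t)/\tau(t))=O(\tau(t)/n)$.

(d) Take $\bar w=\one+\bar C^\top Pw$. Then $w-\bar w=\Lambda^\top Pw$, and $(t/n)Pw$ is $t$-small. Apply (a).

(e) Write $\zeta=\sigma+\nu$ and take $\alpha=-\sigma\bar w$. Then $\zeta+\alpha/w=\nu+\sigma(w-\bar w)/w$. Apply (d).
\end{proof}

\head{Comparing two states}
Let $F_k(z)$ be the number of endowments in block $k$ that are at most $z$. It does not depend on the ranking. By dispersion,
\begin{equation}\label{eq:F}
|F_k(z)-F_k(z')|\le Hn(|z-z'|+\rho).
\end{equation}
Given a state and real numbers $z$ and $\lambda$, define the \emph{margin} of $i\in\cN_k$ to be the integer
\[
\mu_i(z,\lambda)=\pi_i-F_k(z-y_i-\lambda/w_i).
\]
Since $\pi_i>F_k(x)$ exactly when $e_i>x$, and $|\pi_i-F_k(e_i)|\le Hn\rho$, we have
\begin{equation}\label{eq:margin}
\begin{gathered}
\mu_i(z,\lambda)>0\iff e_i+y_i+\lambda/w_i>z,\\
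|\mu_i(z,\lambda)|\le Hn\bigl(|e_i+y_i+\lambda/w_i-z|+2\rho\bigr).
\end{gathered}
\end{equation}
In particular, $\mu_i(v^*,0)\le0$ means $u_i\ge0$, and $\mu_i(v^*+\beta,\lambda)>0$ means $\theta_i<\lambda$.

Let $b$ be an integer with $n\rho\le b\le\underline sn/8$. An \emph{arc} is a set of consecutive residues modulo $n_k$. A state is \emph{$(L,b)$-spread} if, for all $k$, all $z$, all $|\lambda|\le\Theta$ and every arc of $b$ residues, at most $Lb$ firms of block $k$ have $\mu_i(z,\lambda)$ in the arc. In a $(3,b)$-spread state, therefore,
\begin{equation}\label{eq:count}
\#\{i\in\cN_k:|\mu_i(z,\lambda)|\le X\}=O(X+b)\qquad(X\ge0,\ |\lambda|\le\Theta).
\end{equation}
A ranking $\pi'$ is \emph{$b$-close} to $\pi$ if, for all $k$ and $i\in\cN_k$, the difference $\pi_i'-\pi_i$ is congruent modulo $n_k$ to an integer of absolute value at most $2b$.

Write $\cI^\pi_q$ for the map $\cI_q$ under the ranking $\pi$. For each state and quota there are \emph{cutoffs} $\lambda_k\in[-\Theta,\Theta]$ such that
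\begin{equation}\label{eq:cutoff}
\{i\in\cN_k:\theta_i<\lambda_k\}\subseteq\cI_q^\pi(S)\cap\cN_k\subseteq\{i\in\cN_k:\theta_i\le\lambda_k\}.
\end{equation}
We take $\lambda_k$ to be the $\max\{q_k,1\}$-th smallest index in block $k$.

\begin{lemma}\label{lem:compare}
Let $(\pi,S)$ be $(3,b)$-spread, let $\pi'$ be $b$-close to $\pi$, and let $|S\sd S'|\le t$, where $b\le t\le2n$. Let primes refer to the state $(\pi',S')$. Then, with constants that depend only on the parameters:
\begin{enumerate}
\item[(a)] $y'-y$ and $1/w'-1/w$ are $t$-flat;
\item[(b)] $|\cI_q^{\pi}(S)\sd\cI_q^{\pi'}(S')|\le M_1(b+\tau(t))$ for every $q$, where $M_1$ is a constant.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every $i\in\cN_k$ with $2b<\pi_i\le n_k-2b$ has $|\pi'_i-\pi_i|\le2b$. For such a firm, $|e'_i-e_i|$ is at most the gap between the endowments of ranks $\pi_i-2b$ and $\pi_i+2b$. The sum of these gaps telescopes to $O(b)$. Only $4mb$ firms remain, so $\|e'-e\|_1=O(b)$.

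The right side of \eqref{eq:VS} is a nondecreasing $1$-Lipschitz function of $e_i+y_i$. Hence $V'-V=QC(V'-V)+z$, where $Q$ is diagonal with entries in $[0,1]$ and $|z_i|\le|e_i'-e_i|+O(|\kappa_i'-\kappa_i|)$. By Lemma~\ref{lem:facts}(b) and (a), $V'-V$ is $t$-small and $y'-y$ is $t$-flat.

By Lemma~\ref{lem:facts}(c) and \eqref{eq:F}, $\mu_i'(v^*,0)-\mu_i(v^*,0)=O(t)$ for all but $O(t)$ firms. By \eqref{eq:count}, the conditions $u_i\ge0$ and $u_i'\ge0$ then agree for all but $O(t)$ firms. So $|R\sd R'|=O(t)$.

Put $v=P'w'-Pw$. Then $w'-w=C^\top v$ and $v=(P'-P)w+P'C^\top v$. So $v$ is $t$-small, and $w'-w=\sigma+\nu$ is $t$-flat. Finally,
\[
\frac1{w'}-\frac1w=-\frac{\sigma}{\bar w\bar w'}-\sigma\Bigl(\frac1{ww'}-\frac1{\bar w\bar w'}\Bigr)-\frac{\nu}{ww'} .
\]
The middle term is at most $|\sigma|(|w-\bar w|+|w'-\bar w'|)$ in absolute value, so it is $t$-negligible by Lemma~\ref{lem:facts}(d). This proves (a).

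(b) Fix a block $k$, let $\lambda=\lambda_k$ be its cutoff in the state $(\pi,S)$, and put $X=b+\tau(t)$. By (a), the vector $y'-y+\lambda(1/w'-1/w)$ is $t$-flat. Lemma~\ref{lem:facts}(e) gives a number $\lambda'$ such that $y'+\lambda'/w'-y-\lambda/w$, restricted to $\cN_k$, is $t$-negligible. By Lemma~\ref{lem:facts}(c) and \eqref{eq:F},
\[
\mu_i'(v^*+\beta,\lambda')-\mu_i(v^*+\beta,\lambda)=O(X)
\]
for all but $O(X)$ firms of the block. By \eqref{eq:count}, only $O(X)$ firms have $\mu_i(v^*+\beta,\lambda)=O(X)$. By \eqref{eq:margin}, these include the firms with $\theta_i=\lambda$. So the set $Y=\{i\in\cN_k:\theta_i'<\lambda'\}$ differs from $\cI_q^\pi(S)\cap\cN_k$ in $O(X)$ firms, and $|Y|=q_k+O(X)$.

Both $Y$ and $\cI_q^{\pi'}(S')\cap\cN_k$ are initial segments of the block ordered by $\theta'$, and the second has $q_k$ members. They too differ in $O(X)$ firms. Now sum over blocks.
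\end{proof}

\head{Indices do not bunch}
Fix a quota $q$. Let $\cF_0(\pi)$ be the family of all sets of firms, and let $\cF_{j+1}(\pi)$ be the image of $\cF_j(\pi)$ under $\cI_q^\pi$. By induction, $\cF_{j+1}(\pi)\subseteq\cF_j(\pi)$.

\begin{lemma}\label{lem:spread}
There are integers $J\le\log_2n$ and $b_J=O(n\rho)$ with the following property. Fix a diversified network and draw $\pi$ uniformly. With probability at least $1-n^{-3}$, for every quota, all states $(\pi,S)$ with $S\in\cF_J(\pi)$ are $(3,b_J)$-spread, and any two members of $\cF_J(\pi)$ differ in $O(n\rho)$ firms.
\end{lemma}
\begin{proof}
Put $M=\max\{4M_1,16/\underline s\}$. Let $b_0$ be the power of two with $n\le Mb_0<2n$, and put
\[
b_j=2^{-j}b_0,\qquad \gamma_j=(n\rho/b_j)^{1/4},\qquad L_0=2,\qquad L_{j+1}=L_j+M_2\gamma_j .
\]
Let $J$ be the largest integer with $b_J\ge M_3n\rho$, so that $b_J<2M_3n\rho$. The constant $M_2$ is determined in Step 4 and does not depend on $M_3$. We then take $M_3\ge M^3$ large, and finally $\rho$ small, so that $J\ge0$.

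The $\gamma_j$ increase geometrically and $\gamma_J\le M_3^{-1/4}$. So for large $M_3$ and all $j\le J$,
\begin{equation}\label{eq:scales}
L_j\le3,\qquad \tau(Mb_j)=M^{3/4}\gamma_jb_j\le b_j,\qquad \gamma_j^2b_j=\sqrt{n\rho\, b_j}\ge\sqrt{M_3}\log n .
\end{equation}
Fix $q$. Let $\cE_j$ be the set of rankings $\pi$ such that, for each $h\le j$ and each $S\in\cF_h(\pi)$, the state $(\pi,S)$ is $(L_h,b_h)$-spread.

\smallskip\noindent\textbf{Step 1: every ranking lies in $\cE_0$.}
In any state $V$ is $n$-small. By Lemma~\ref{lem:facts}(a) and (d), $y+\lambda/w$ is $n$-flat for $|\lambda|\le\Theta$. By Lemma~\ref{lem:facts}(c) and \eqref{eq:F}, for all but $n\rho^{1/4}$ firms $\mu_i(z,\lambda)-\pi_i$ is within $O(n\rho^{1/4})$ of a number common to the block. Ranks are distinct, so an arc of $b_0$ residues contains at most $b_0+O(n\rho^{1/4})$ margins. This is at most $2b_0$ for small $\rho$.

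\smallskip\noindent\textbf{Step 2: contraction.}
We claim that if $j\le J$, $\pi\in\cE_j$, and $\pi'$ is $b_j$-close to $\pi$, then
\begin{equation}\label{eq:contract}
|S\sd S'|\le Mb_h\qquad\text{for all }h\le j,\ S\in\cF_h(\pi),\ S'\in\cF_h(\pi').
\end{equation}
For $h=0$ this holds because $Mb_0\ge n$. Suppose it holds for some $h<j$. The rankings are also $b_h$-close, so Lemma~\ref{lem:compare}(b) applies with $b=b_h$ and $t=Mb_h$. By \eqref{eq:scales}, the images of $S$ and $S'$ differ in at most $2M_1b_h\le Mb_{h+1}$ firms.

\smallskip\noindent\textbf{Step 3: a local shuffle.}
Let $j<J$, and write $b=b_j$ and $\gamma=\gamma_j$. Carry out the following independently in each block $k$, and independently of $\pi$. For each rank $r\in\{1,\dots,n_k\}$, draw $\xi_r$ independently and uniformly from $\{0,\dots,b-1\}$. Let $x_r\in\{1,\dots,n_k\}$ be congruent to $r+\xi_r$. Let $\omega(r)$ be the position of $x_r$ when these numbers are sorted, with ties broken by $r$. Put $\pi'_i=\omega(\pi_i)$. Since $\omega$ is a permutation independent of $\pi$, the ranking $\pi'$ is uniform.

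For an integer $0\le x\le n_k$, let $Z(x)=\#\{r:x_r\le x\}$. This is a sum of independent indicators with total mean $x$, of which at most $2b$ are not constant. By Hoeffding's inequality, outside an event of probability $O(n)e^{-\gamma^2b}$, we have $|Z(x)-x|\le\gamma b$ for all $x$ in all blocks. Since $Z(x_r-1)<\omega(r)\le Z(x_r)$, it then follows that
\begin{equation}\label{eq:shuffle}
|\omega(r)-x_r|\le\gamma b\qquad\text{for all }r .
\end{equation}
In particular, $\pi'$ is then $b$-close to $\pi$.

\smallskip\noindent\textbf{Step 4: the shuffle spreads margins at the next scale.}
Condition on a ranking $\pi\in\cE_j$. Choose $S\in\cF_j(\pi)$ as a function of $\pi$ alone, and let $\mu$ denote the margins of $(\pi,S)$. For every block $k$, all $z$, all $|\lambda|\le\Theta$ and every residue $x$,
\[
\sum_{i\in\cN_k}\mathbf P\bigl(\mu_i(z,\lambda)+\xi_{\pi_i}\equiv x\bigr)
=\frac1b\,\#\bigl\{i\in\cN_k:\mu_i(z,\lambda)\text{ lies in the arc }\{x-b+1,\dots,x\}\bigr\}\le L_j .
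\]
The $\xi_{\pi_i}$ are independent. For an arc $W$ of at most $b$ residues, Bernstein's inequality therefore gives
\begin{equation}\label{eq:smooth}
\#\{i\in\cN_k:\mu_i(z,\lambda)+\xi_{\pi_i}\in W\}\le L_j|W|+\gamma b
\end{equation}
outside an event of probability $e^{-\gamma^2b/7}$.

The vector $\mu(z,\lambda)$ is determined by the signs of at most $n^2$ affine functions of $(z,\lambda)$, so it takes $O(n^4)$ values. There are at most $n^2$ arcs. By \eqref{eq:scales}, the bounds \eqref{eq:shuffle} and \eqref{eq:smooth} thus hold for all $k,z,\lambda,W$ at once, outside an event of probability
\[
\delta=O\bigl(n^{6-\sqrt{M_3}/7}\bigr).
\]

Suppose that they hold. Take any $S'\in\cF_{j+1}(\pi')\subseteq\cF_j(\pi')$. By \eqref{eq:contract}, $|S\sd S'|\le Mb$. By Lemma~\ref{lem:compare}(a), the vector $y'+\lambda/w'-y-\lambda/w$ is $Mb$-flat for each $|\lambda|\le\Theta$. Let $\sigma_k$ be its constant part on block $k$. Now use Lemma~\ref{lem:facts}(c), \eqref{eq:F} and \eqref{eq:shuffle}, together with $n\rho\le\tau(Mb)=O(\gamma b)$. For every $z$, all but $O(\gamma b)$ firms of block $k$ satisfy
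\[
\mu_i'(z,\lambda)\equiv\mu_i(z-\sigma_k,\lambda)+\xi_{\pi_i}+O(\gamma b)\pmod{n_k}.
\]
The constants here do not depend on $j$, $M_2$ or $M_3$.

Given an arc of $b/2$ residues, extend it by $O(\gamma b)$ residues on each side. For large $M_3$ the extended arc has at most $b$ residues. By \eqref{eq:smooth}, the number of margins $\mu'_i(z,\lambda)$ in the original arc is at most $L_jb/2+O(\gamma b)$. Choose $M_2$ so that this is at most $(L_j+M_2\gamma)b/2$. Then $(\pi',S')$ is $(L_{j+1},b_{j+1})$-spread.

\smallskip\noindent\textbf{Step 5: conclusion.}
Let $\varepsilon_j$ be the probability that a uniform ranking lies outside $\cE_j$. By Step 4, $\pi'\in\cE_{j+1}$ whenever $\pi\in\cE_j$, $\pi'\in\cE_j$, and \eqref{eq:shuffle} and \eqref{eq:smooth} hold. Both rankings are uniform, so $\varepsilon_{j+1}\le2\varepsilon_j+\delta$. Since $\varepsilon_0=0$, we get $\varepsilon_J\le2^J\delta\le n\delta$.

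There are at most $(n+1)^m$ quotas, and $(n+1)^mn\delta\le n^{-3}$ for large $M_3$. The last assertion of the lemma is \eqref{eq:contract} with $\pi'=\pi$ and $h=J$.
\end{proof}

\head{Optimality}
It remains to combine these lemmas with the exchange inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relabel the firms of each block by an independent uniform permutation. The law of the network is invariant under such relabelings. So the relabeled network has the original law, and the relabeled ranking is uniform and independent of it. The conclusions of the theorem do not depend on labels. With probability at least $1-2n^{-3}\ge1-n^{-2}$, therefore, the network is diversified and the conclusion of Lemma~\ref{lem:spread} holds. The rest of the proof is deterministic.

(i) Let $S^*$ be a cheapest optimal set for some budget, with block counts $q$, and write $\widehat S=\widehat S_q$. The two sets have the same size, so $\Gamma(S^*)\le\Gamma(\widehat S)$. Let $S$ be the iterate that precedes $\widehat S$, so that $\widehat S=\cI_q(S)$. Both $S$ and $\widehat S$ lie in $\cF_J(\pi)$. Unmarked, hatted and starred quantities refer to $S$, $\widehat S$ and $S^*$ respectively. Put
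\[
\Delta=S^*\sd\widehat S,\qquad t=|\Delta|+|S\sd\widehat S|+b_J=|\Delta|+O(n\rho).
\]
For small $\rho$ we have $t\le2n$.

Let $\lambda$ be the vector equal on block $k$ to the cutoff $\lambda_k$ in \eqref{eq:cutoff}, and put
\[
\eta=(\theta-\lambda)/w=\beta\one+u-\lambda/w.
\]
Then $\eta_i\le0$ on $\widehat S$ and $\eta_i\ge0$ elsewhere.

Apply Lemma~\ref{lem:compare}(a) with $\pi'=\pi$, once to $S^*$ and once to $\widehat S$. It shows that $y^*-y+\lambda(1/\widehat w-1/w)$ is $t$-flat. By Lemma~\ref{lem:facts}(e) there is a vector $\lambda'$, constant on blocks, such that $\nu=y^*-y+\lambda'/\widehat w-\lambda/w$ is $t$-negligible. By construction,
\[
\widehat w_i(\beta+u_i^*)-\lambda_i'=\widehat w_i(\eta_i-\nu_i).
\]

Now apply Lemma~\ref{lem:exchange} to the pair $\widehat S,S^*$. Terms that are constant on blocks cancel, because the two sets have the same block counts. Also $(u_i^*)^+\ge u_i^*$ for all $i$, with equality outside $S^*$ because $S^*$ is optimal. Hence
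\begin{equation}\label{eq:key}
0\ge\frac{\Gamma(S^*)-\Gamma(\widehat S)}{1-c}
\ge\sum_i(\kappa_i^*-\widehat\kappa_i)\,\widehat w_i(\eta_i-\nu_i)
\ge\sum_{i\in\Delta}|\eta_i|-O(\phi(t)).
\end{equation}

Sort all firms by increasing $|\eta_i|$, breaking ties by block and rank, and let $o_i\in\{1,\dots,n\}$ be the position of firm $i$. By \eqref{eq:margin}, $|\mu_i(v^*+\beta,\lambda_k)|\le Hn(|\eta_i|+2\rho)$ for $i\in\cN_k$. So \eqref{eq:count} gives $o_i=O(n|\eta_i|+n\rho)$. The $o_i$ are distinct positive integers, and \eqref{eq:key} yields
\begin{equation}\label{eq:positions}
\tfrac12|\Delta|^2\le\sum_{i\in\Delta}o_i=O\bigl(n\phi(t)+n\rho t\bigr)=O\bigl(t^{3/2}(n\rho)^{1/2}\bigr).
\end{equation}
Since $n\rho\le t=|\Delta|+O(n\rho)$, it follows that $t^2=O(t^{3/2}(n\rho)^{1/2})$, that is, $t=O(n\rho)$. Thus $|\Delta|=O(n\rho)$. By \eqref{eq:key}, $\Gamma(\widehat S)-\Gamma(S^*)=O(\phi(t))=O(n\rho^2)$. Together with Lemma~\ref{lem:cost}(a), this proves (i).

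(ii) Let $\Gamma_N$ be the least cost of a set of $N$ firms. Suppose that the index policy falls short of $N=\OPT(K)$. Then $N\ge1$, and by (i),
\[
\Gamma_N\le nK<\Gamma_N+M_0n\rho^2 .
\]
So $K$ lies in one of $n$ intervals, each of length $M_0\rho^2$.

(iii) By \eqref{eq:positions} and $t=O(n\rho)$, we have $\sum_{i\in\Delta}o_i\le X:=M_0(n\rho)^2$ for large $M_0$. The positions $o_i$ are computed from $q$ and the iterates, without knowledge of $S^*$. For each quota $q$, list all sets $\widehat S_q\sd\Delta$ with $\sum_{i\in\Delta}o_i\le X$, and compute their costs. The list contains an optimal set for every budget, so its largest affordable member is optimal.

For any $x>0$, the number of sets of positive integers with sum at most $X$ is at most
\[
e^{xX}\prod_{j\ge1}(1+e^{-xj})\le e^{xX+1/x}.
\]
With $x=X^{-1/2}$ this equals $e^{2\sqrt X}=n^{2\sqrt{M_0}\,n/d}$. The family is closed under taking subsets, so depth-first search lists it with polynomial work per member. There are at most $(n+1)^m$ quotas, and each cost is the result of one linear program.
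\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Here $\rho=\log n/n$. Constants may also depend on $K$ and $\bar\iota$, but not on the small number $\epsilon\in(0,1)$ chosen below. Put $\epsilon_0=(1-c)\epsilon^2$. Suppose that the network is diversified and that $\sum_i\iota_i-\Gamma(S)<\epsilon_0\sqrt n$. We show that this event has vanishing probability.

Let $\widetilde V$ be the maximal equilibrium, $\widetilde y=C\widetilde V$, and $X_i=e_i+\iota_i+\widetilde y_i-v^*$. By Lemma~\ref{lem:cost}(b), $S=\{i:X_i\ge0\}$ and $\widetilde y\ge y(S)$. So $\widetilde V_i-V_i(S)$ is at least $\iota_i$ outside $S$, and at least $\min\{\iota_i,X_i\}$ on $S$. Hence
\begin{equation}\label{eq:waste}
\sum_{i\notin S}\iota_i+\sum_{i\in S}\min\{\iota_i,X_i\}\le\epsilon^2\sqrt n .
\end{equation}
The deterministic set $G=\{i:\iota_i\ge K/2\}$ has at least $nK/(2\bar\iota)$ members. By \eqref{eq:waste}, for large $n$ all but $\epsilon n$ of them satisfy $0\le X_i\le\epsilon/\sqrt n$.

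Put $\delta=\rho^{1/4}$ and $t=n\delta$. The vector $\widetilde V$ is bounded. By Lemma~\ref{lem:facts}(a) and (c), there is a bounded $\sigma\in n^{-1}\mathbb Z$ with $\widetilde y_i=\sigma+O(\delta)$ for all but $t$ firms. Define
\[
V^\sigma_i=e_i+\iota_i+\sigma-\beta\,\one\{\iota_i<\delta\text{ and }e_i+\sigma<v^*\}.
\]
The indicator agrees with $\one\{i\notin S\}$ for all but $O(t)$ firms. Indeed, by \eqref{eq:waste}, at most $\sqrt n/\delta\le t$ insolvent firms have $\iota_i\ge\delta$. Among firms with $\iota_i<\delta$ and $\widetilde y_i=\sigma+O(\delta)$, disagreement requires $|e_i+\sigma-v^*|=O(\delta)$, which dispersion allows for $O(t)$ firms. So $\widetilde V-V^\sigma$ is $t$-small.

By Lemma~\ref{lem:div}(a), the vector with entries $\widetilde V_j-(d_j/\bar d_j)V_j^\sigma$ is also $t$-small. Multiplying it by $C$ shows that $\widetilde y-\widetilde CV^\sigma$ is $t$-flat. All but $t$ entries of a $t$-negligible vector are $O(\phi(t)/t)=O(\rho^{5/8})=o(n^{-1/2})$. So, for small $\epsilon$ and large $n$, there is a bounded $\sigma'\in n^{-1}\mathbb Z$ such that at least half of the firms in $G$ satisfy both
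\begin{equation}\label{eq:narrow}
V_i^\sigma\ge v^*/2\qquad\text{and}\qquad
\bigl|e_i+\iota_i+(\widetilde CV^\sigma)_i+\sigma'-v^*\bigr|\le2\epsilon/\sqrt n .
\end{equation}

Now fix one of the $O(n^2)$ possible pairs $(\sigma,\sigma')$. Then $V^\sigma$ is deterministic, and we may assume that the first condition in \eqref{eq:narrow} holds for half of $G$. The variables $(\widetilde CV^\sigma)_i$ depend on different rows of $A$, so they are independent. Each is a sum of independent terms of size $O(1/n)$, with total variance of order $1/n$.

By the Berry--Esseen theorem, the second condition in \eqref{eq:narrow} has probability $O(\epsilon+n^{-1/2})$ for each $i$. This is at most $1/4$ for small $\epsilon$ and large $n$. By Hoeffding's inequality, the condition holds for half of $G$ with probability at most $e^{-|G|/8}$. A union bound over $(\sigma,\sigma')$ completes the proof.
\end{proof}

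\end{document}
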